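\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bF}{\bm F}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bQ}{\bm Q}
\newcommand{\bR}{\bm R}
\newcommand{\bU}{\bm U}
\newcommand{\bV}{\bm V}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}

\title{An elementary dual bound for low-degree positive definite functions
and mutually unbiased bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

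\begin{document}

\maketitle

\begin{abstract}
Positive definite functions on the unitary group give upper bounds on the number of mutually unbiased bases (MUBs) in $\CC^d$.
Bandeira, Doppelbauer, and Kunisky (2022) showed, using the representation theory of $U(6)$ and computer algebra, that polynomials of degree at most 6 cannot exclude 7 MUBs in $\CC^6$ in this way.
We give a short proof by hand that uses no representation theory.
After symmetrization such a polynomial has only three coefficients, and the theorem reduces to the sign of one of them, which can be read off from the restriction to a circle subgroup.
The same proof shows that, for every $d \geq 2$, the best bound obtainable in degree at most 7 is exactly $d + 1$.
\end{abstract}

\section{Introduction}

Mutually unbiased bases (MUBs) come from quantum state determination \cite{WF}, and the question of how many of them fit in $\CC^d$ is a basic packing problem; see \cite{MW} for a survey.

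\begin{Def}
Orthonormal bases of $\CC^d$ are \emph{mutually unbiased} if $|\bu^*\bv|^2 = 1/d$ whenever the vectors $\bu$ and $\bv$ are taken from two different bases.
\end{Def}

\noindent
The largest number $N(d)$ of such bases is at most $d + 1$, with equality when $d$ is a prime power.
Kolountzakis, Matolcsi, and Weiner \cite{KMW} recovered this upper bound from a positive definite polynomial of degree 4, and suggested that another polynomial might do better for $d = 6$.
Bandeira, Doppelbauer, and Kunisky \cite{BDK} proved that no polynomial of degree at most 6 does.
This paper gives an elementary proof of their theorem.

\subsection{Mutually unbiased bases and Hadamard matrices}

Let $H(d)$ be the set of \emph{Hadamard matrices}, the matrices in the unitary group $U(d)$ all of whose entries have modulus $1/\sqrt{d}$.
It contains the Fourier matrix $\bF = (e^{2\pi i jk/d}/\sqrt{d})_{j,k}$.
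The columns of $\bU, \bV \in U(d)$ form two unbiased bases exactly when $\bU^*\bV \in H(d)$.

\subsection{Upper bounds from positive definite functions}

\begin{Def}
A continuous function $h$ on $U(d)$ is \emph{positive definite} if
\begin{equation}\label{eq:pd}
    \sum_{i,j=1}^n \overline{c_i}\, h(\bU_i^*\bU_j)\, c_j \geq 0
\end{equation}
for every finite list of points $\bU_1, \dots, \bU_n \in U(d)$ and coefficients $c_1, \dots, c_n \in \CC$.
\end{Def}

Let $\nu$ be the Haar probability measure on $U(d)$.
Call $h : U(d) \to \RR$ \emph{feasible} if
\[
    h \text{ is positive definite}, \qquad h \leq 0 \text{ on } H(d), \qquad \int h \, d\nu = 1.
\]
Every feasible $h$ gives the bound $N(d) \leq h(\bI)$ \cite[Theorem 2.3]{KMW}.
As in \cite{BDK}, we put
\[
    B_{\leq k}(d) := \inf\{h(\bI) : h \text{ is a feasible polynomial of degree at most } k\},
\]
where degree means total degree in the entries $U_{ij}$ and their conjugates.

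\subsection{Main result}

\begin{Th}\label{th:main}
For all $d \geq 2$ and $4 \leq k \leq 7$, we have $B_{\leq k}(d) = d + 1$.
In particular, $B_{\leq 6}(6) = 7$.
\end{Th}

\noindent
The case $d = k = 6$ is the main theorem of \cite{BDK} (Theorem 1.10 there).
Our proof is built on the power sums
\[
    p_r(\bU) := \sum_{i,j=1}^d |U_{ij}|^{2r}.
\]
Symmetrizing a feasible polynomial of degree at most 7 brings it to the form $f = \alpha + \beta p_2 + \gamma p_3$.
The quantity $f(\bI) + d f(\bF) - (d+1)\int f \, d\nu$ then depends only on $\gamma$.
It is a positive multiple of a Fourier coefficient of $f$ along a circle subgroup, and so it is non-negative.

\subsection{Related work}

\subsubsection{Dual bounds for positive definite functions}

The only earlier proof of $B_{\leq 6}(6) = 7$ that we know of is that of \cite{BDK}, which is also the one reported in \cite{MW}.
It lists the irreducible representations of $U(6)$ that occur in degree at most 6, and finds the dimensions of their invariant subspaces by computer from a character formula of Gay.
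It then verifies two eigenvalue inequalities, again by computer, using Young symmetrizers in $(\CC^6)^{\otimes 12}$ and $(\CC^6)^{\otimes 18}$.

We keep two ideas from \cite{BDK}: averaging over generalized permutations (their Appendix A), and comparing $f(\bI) + d f(\bF)$ with $(d+1)\int f \, d\nu$ (their Fourier dual certificate).
For $d = 6$, the fact that there are only three invariants in low degree can also be seen in their computed Table 1.
The new steps are Lemma~\ref{lem:span}, which identifies these invariants directly in every dimension, and Lemma~\ref{lem:sign}, which replaces the eigenvalue computations.
Both rest on familiar devices.
The first sums out an index using unitarity, as in the orthogonality relations of Weingarten calculus \cite{CM}.
The second is the easy direction of Herglotz's theorem, that a positive definite function on the circle has non-negative Fourier coefficients.
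The inequality $B_{\leq 4}(d) \leq d + 1$ is due to \cite{KMW}.
We prove all of these facts in the form in which we need them.

\subsubsection{Other approaches to the MUB problem}

Gribling and Polak \cite{GP} study a hierarchy of non-commutative relaxations, and Sarkar \cite{Sarkar} proves a degree 4 lower bound for sum-of-squares relaxations in the coordinates of the basis vectors.
Computer-assisted proofs that $N(6) = 3$ were announced in 2026 \cite{OAI1,CWT}, along with exact certificates that exclude 7 MUBs in $\CC^6$ \cite{OAI2,YLLD}.
Those certificates also sum out indices using orthogonality, but they involve joint moments of several Hadamard matrices, whereas $B_{\leq k}(d)$ concerns functions of a single matrix.

\subsection{Organization}

Section~\ref{sec:sym} reduces the problem to functions $\alpha + \beta p_2 + \gamma p_3$.
Section~\ref{sec:circle} controls the sign of $\gamma$, and Section~\ref{sec:proof} deduces Theorem~\ref{th:main}.

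\subsection{Notation}

Throughout, $d \geq 2$, and polynomials are regarded as functions on $U(d)$.
We write $Z$ for the group of eighth roots of unity, and $W < U(d)$ for the finite group of matrices that have exactly one non-zero entry in each row and each column, with all of these entries in $Z$.
A \emph{line} of a matrix is a row or a column.

\section{Symmetrizing the positive definite function program}
\label{sec:sym}

\subsection{Averaging over generalized permutations}

For a function $h$ on $U(d)$, define
\[
    (\sA h)(\bU) := \frac{1}{|W|^2} \sum_{\bX, \bY \in W} h(\bX^*\bU\bY).
\]

\begin{Lemma}\label{lem:avg}
If $h$ is feasible, then $f = \sA h$ is feasible and $f(\bI) \leq h(\bI)$.
\end{Lemma}

\begin{proof}
Each map $\bU \mapsto \bX^*\bU\bY$ preserves $H(d)$ and $\nu$, so $f \leq 0$ on $H(d)$ and $\int f \, d\nu = 1$.
Next,
\[
    \sum_{i,j} \overline{c_i}\, f(\bU_i^*\bU_j)\, c_j
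    = \frac{1}{|W|^2} \sum_{(i,\bX),\,(j,\bY)} \overline{c_i}\, h\big((\bU_i\bX)^*(\bU_j\bY)\big)\, c_j \geq 0
\]
by \eqref{eq:pd} for the points $\bU_i\bX$.
Finally, \eqref{eq:pd} for the points $\bX, \bY$ and the coefficients $1, -1$ says that $h(\bX^*\bY) + h(\bY^*\bX) \leq 2h(\bI)$.
Averaging this over $\bX, \bY \in W$ gives $f(\bI) \leq h(\bI)$.
\end{proof}

\subsection{Invariant polynomials of low degree}

\begin{Lemma}\label{lem:span}
If $h$ is a polynomial of degree at most 7, then $\sA h \in \mathrm{span}\{1, p_2, p_3\}$.
\end{Lemma}

\begin{proof}
It is enough to treat a monomial $m$ in the entries and their conjugates.
Say that $m$ \emph{meets} a line if one of its factors comes from that line.
We use induction on the number of lines that $m$ meets.

Suppose a line supplies $s$ unconjugated and $t$ conjugated factors of $m$.
Multiplying this line by $z \in Z$ multiplies $m$ by $z^{s-t}$ and does not change $\sA m$.
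Since $|s - t| \leq 7$, it follows that $\sA m = 0$ unless $s = t$.
So assume that $s = t$ for every line.

If $m$ meets at most one row and at most one column, then $m = |U_{ij}|^{2r}$ with $0 \leq r \leq 3$, and $\sA m = p_r/d^2$.
This lies in the span, because $p_0 = d^2$ and $p_1 = d$ are constant.

Otherwise $m$ meets at least two columns or at least two rows.
We treat columns; the argument for rows is the same, with $\bU^*\bU = \bI$ in place of $\bU\bU^* = \bI$.
Each column that $m$ meets supplies a positive even number of factors, and there are fewer than eight factors in all.
Hence some column $j$ supplies exactly two:
\[
    m = U_{aj}\overline{U_{bj}}\, m', \qquad \text{where } m' \text{ does not meet column } j.
\]
Let $C$ be the set of columns that $m'$ meets.
Multiplying the $(a,b)$ entry of $\bU\bU^* = \bI$ by $m'$ gives
\[
    \sum_{\ell \notin C} U_{a\ell}\overline{U_{b\ell}}\, m'
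    = \delta_{ab}\, m' - \sum_{\ell \in C} U_{a\ell}\overline{U_{b\ell}}\, m'.
\]
Now apply $\sA$.
Each term on the left is obtained from $m$ by exchanging columns $j$ and $\ell$, so the left side becomes $(d - |C|)\,\sA m$, and $d - |C| \geq 1$ because $j \notin C$.
Each monomial on the right has degree at most 7, meets only lines that $m$ meets, and does not meet column $j$.
By induction, the right side becomes an element of the span.
\end{proof}

\section{The circle certificate}
\label{sec:circle}

\begin{Lemma}\label{lem:sign}
If $f = \alpha + \beta p_2 + \gamma p_3$ is positive definite, then $\gamma\,(d-1)(d-2) \geq 0$.
\end{Lemma}

\begin{proof}
Let $\bJ$ be the all-ones matrix, and for $|z| = 1$ put
\[
    \bR_z := \bI + \frac{z - 1}{d}\,\bJ.
\]
This matrix multiplies the all-ones vector by $z$ and fixes its orthogonal complement pointwise.
So it is unitary, and $\bR_w^*\bR_z = \bR_{\overline{w}z}$.
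It has $d$ diagonal entries and $d(d-1)$ off-diagonal entries, with squared moduli
\[
    \frac{(d-1)(z + z^{-1}) + (d-1)^2 + 1}{d^2}
    \qquad \text{and} \qquad
    \frac{-(z + z^{-1}) + 2}{d^2},
\]
respectively.
Therefore $f(\bR_z) = \sum_{n=-3}^{3} \phi_n z^n$ for some constants $\phi_n$.
Only $p_3$ contributes to the top coefficient, which is
\[
    \phi_3 = \gamma\,\frac{d(d-1)^3 - d(d-1)}{d^6} = \gamma\,\frac{(d-1)(d-2)}{d^4}.
\]
Applying \eqref{eq:pd} to the points $\bR_z$ and the coefficients $z^{-3}$, for $z \in Z$, we get
\[
    0 \leq \sum_{w,z \in Z} (\overline{w}z)^{-3} f(\bR_{\overline{w}z})
    = 8\sum_{z \in Z} z^{-3} f(\bR_z) = 64\,\phi_3. \qedhere
\]
\end{proof}

\section{Dual bound in every dimension: Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Each column of a Haar-distributed $\bU$ is uniform on the unit sphere of $\CC^d$.
So $|U_{ij}|^2$ has the $\mathrm{Beta}(1, d-1)$ distribution, whose $r$th moment is $r!/\big(d(d+1)\cdots(d+r-1)\big)$.
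This gives the column of integrals in the following table; the values at $\bI$ and $\bF$ are immediate.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|ccc|c}
    f & f(\bI) & f(\bF) & \int f \, d\nu & f(\bI) + d f(\bF) - (d+1)\int f \, d\nu \\ \hline
    1 & 1 & 1 & 1 & 0 \\
    p_2 & d & 1 & \frac{2d}{d+1} & 0 \\
    p_3 & d & \frac{1}{d} & \frac{6d}{(d+1)(d+2)} & \frac{(d-1)(d-2)}{d+2}
\end{array}
\end{equation}

\subsection{The lower bound}

Let $h$ be a feasible polynomial of degree at most 7.
By Lemmas~\ref{lem:avg} and~\ref{lem:span}, the function $f = \sA h$ is feasible and has the form $\alpha + \beta p_2 + \gamma p_3$.
Taking real parts, we may assume that $\alpha, \beta, \gamma$ are real.
Using in turn Lemma~\ref{lem:avg}, the constraint $f(\bF) \leq 0$, the table \eqref{eq:table} with $\int f \, d\nu = 1$, and Lemma~\ref{lem:sign}, we obtain
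\[
    h(\bI) \;\geq\; f(\bI) \;\geq\; f(\bI) + d f(\bF)
    \;=\; d + 1 + \gamma\,\frac{(d-1)(d-2)}{d+2} \;\geq\; d + 1.
\]
Thus $B_{\leq k}(d) \geq d + 1$ for $k \leq 7$.

\subsection{The upper bound}

We check that the polynomial $h_0 = p_2 - 1$ of \cite{KMW} attains this value once it is normalized.
For $\bU \in U(d)$ with columns $\bu_i$, let $\bQ(\bU)$ be the Hermitian matrix $\sum_i (\bu_i\bu_i^* - \bI/d)^{\otimes 2}$.
If $\bV \in U(d)$ has columns $\bv_j$, then
\[
    \tr\big(\bQ(\bU)\bQ(\bV)\big) = \sum_{i,j} \Big(|\bu_i^*\bv_j|^2 - \frac{1}{d}\Big)^2 = h_0(\bU^*\bV).
\]
Hence every matrix $\big(h_0(\bU_i^*\bU_j)\big)_{i,j}$ is a Gram matrix, and $h_0$ is positive definite.
It vanishes on $H(d)$, and \eqref{eq:table} gives $h_0(\bI) = d - 1$ and $\int h_0 \, d\nu = \frac{d-1}{d+1}$.
So $\frac{d+1}{d-1}h_0$ is a feasible polynomial of degree 4 with value $d + 1$ at $\bI$.
Thus $B_{\leq k}(d) \leq d + 1$ for $k \geq 4$, and Theorem~\ref{th:main} is proved. \qed

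\begin{Rem}
Any other Hadamard matrix could replace $\bF$ in the proof, since $p_2$ and $p_3$ are constant on $H(d)$.
The restriction on the degree, however, is needed for Lemma~\ref{lem:span}: in the degree 8 monomial $|U_{11}|^4|U_{22}|^4$, no line supplies exactly two factors, and further invariants do appear in that degree \cite[Table 1]{BDK}.
Our argument therefore does not settle Conjecture 1.11 of \cite{BDK}, which asserts that the optimal value remains $d + 1$ when the degree is unrestricted.
\end{Rem}

\end{document}
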